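\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{assume}[prop]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}
\title[Optimal LICQ Radii]{Optimal LICQ Radii and the Cost of Eliminating an Inactive Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LICQ radius, introduced by Hatano, is the distance from a constraint formulation to failure of the linear independence constraint qualification. We maximize the normalized radius over the formulations of a given compact feasible manifold. We then ask how much is lost when an inequality that is never active has to be eliminated without changing the feasible set.

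The answer depends on the parity of the number $p$ of equalities. For even $p$, whenever the elimination is possible, the loss is at most singly exponential. For every odd $p\ge3$, there is a fixed domain on which no computable function bounds the loss, and no algorithm decides whether the elimination is possible. This already happens for three equalities in nine variables. The proof shows that the optimal radius can encode the size of the smallest solution of an arbitrary Diophantine system.
\end{abstract}

\maketitle

\section{Introduction}

Hatano \cite{Hatano} equips the space $\mathcal C_{p,q}$ of systems with $p$ equalities and $q$ inequalities with a matching distance. The LICQ radius at a feasible point is the distance to the systems that keep the point feasible and violate LICQ there. This number belongs to a formulation, so a modeler may try to increase it by rewriting the constraints. Each stratum $\mathcal C_{p,q}$ then offers a best radius for a given feasible set. We study how these best radii compare between strata.

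The first case to understand is an inequality that is never active and only selects a branch of the solution set of the equalities. For example, the rotations of the plane, written as matrices with columns $u,v\in\R^2$, are the feasible set of both
\begin{align*}
P_1&:\quad |u|^2=1,\quad |v|^2=1,\quad \langle u,v\rangle=0,\quad -\det(u,v)\le0,\\
P_2&:\quad |u|^2=1,\quad v_1=-u_2,\quad v_2=u_1.
\end{align*}
Both satisfy LICQ at every feasible point. Deleting the inequality from $P_1$ would not decrease any pointwise radius \cite[Theorem 7.1]{Hatano}, but it would admit the reflections. To keep the feasible set, one has to rewrite the equalities, as in $P_2$.

For a compact manifold $M$ of codimension $p$, let $\rho_q(M)$ be the best radius that a formulation of $M$ in $\mathcal C_{p,q}$ of norm one can guarantee at all points of $M$. Our question is the following.
\begin{quote}
Suppose that $\rho_1(M)\ge\rho$, and that $M$ has some LICQ formulation by equalities alone. How small can $\rho_0(M)$ be?
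\end{quote}
We denote the infimum by $\Lambda(\rho)$. Since LICQ ignores inactive constraints, one might expect $\Lambda(\rho)$ to be bounded below by a power of $\rho$. This is true for one or two equalities. For three, there need not be any computable lower bound.

\subsection*{Contributions}
The results hold for constraint functions in $C^k$ and in the Hilbert spaces $H^k$ (Assumption~\ref{as:W}).
\begin{itemize}
\item Any number of inactive inequalities can be replaced by a single one at polynomial cost (Proposition~\ref{prop:merge}). The cost of eliminating the last one is finite, in the sense that $\Lambda(\rho)>0$ (Proposition~\ref{prop:positive}).

\item Let $p\ge3$ be odd and $n\ge4p-3$. To every quadratic Diophantine system with a parameter $a$ we associate one domain in $\R^n$ and manifolds $M_a$ in it. The radius $\rho_1(M_a)$ is at least inverse polynomial in $a$, whereas $1/\rho_0(M_a)$ is polynomially equivalent to the size of the smallest solution (Theorem~\ref{thm:universal}).

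\item Consequently, on a suitable fixed domain, $\Lambda$ has no positive computable lower bound, and the existence of an LICQ formulation by equalities is undecidable (Theorem~\ref{thm:odd}). The same loss occurs on a ball when equalities are added to a fixed formulation (Corollary~\ref{cor:augment}).

\item For even $p$, on every smooth bounded domain, $\Lambda(\rho)\ge\exp(-C\rho^{-n})$. For $p\le2$ the bound is polynomial (Theorem~\ref{thm:even}). Thus a noncomputable loss is possible exactly when $p$ is odd and at least three.
\end{itemize}
We do not claim that the dimension $4p-3$ or the exponential bound is optimal, and we do not classify the domains on which the loss is noncomputable.

\subsection*{Organization of the paper}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} defines the optimal radii and states the results that we quote. Section~\ref{sec:basic} relates the radii to an extension problem for maps into spheres. Sections~\ref{sec:odd} and~\ref{sec:even} treat odd and even $p$, respectively.

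\section{Related Works}\label{sec:related}

\subsection{Condition numbers and defining equations}
Hatano \cite{Hatano} computes the pointwise radius of a given formulation and its change when one constraint is added. Optimization over equivalent formulations is not considered there.

In real algebraic geometry, a well-conditioned system is known to have a geometrically regular solution set. B\"urgisser, Cucker and Lairez \cite{BCL} and La Valle and Tonelli-Cueto \cite{LT} bound the reach from below in terms of condition numbers. In the converse direction, Lerario and Stecconi \cite[Theorem 5]{LS} show that a compact hypersurface of small reach $\tau$ has a defining equation with $C^2$ condition number $O(\tau^{-2})$. This is the closest quantitative result known to us, and our case $p=1$ is essentially theirs. A lower bound on $\rho_1$ implies one on the reach (Lemma~\ref{lem:tube}). Hence Theorem~\ref{thm:odd} shows that on general domains their estimate has no computable analogue in codimension three, even for manifolds that do have regular defining equations.

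The qualitative description of smooth complete intersections through normal framings and extension of maps is classical; see Bochnak and Kucharz \cite{BK} and Forstneri\v c \cite{Forstneric}.

\subsection{Undecidability and quantitative homotopy theory}
\v Cadek, Kr\v c\'al, Matou\v sek, Vok\v r\'inek and Wagner \cite{CKMVW} proved that extendability of maps into even-dimensional spheres is undecidable. We use their encoding of quadratic equations by Whitehead products. For odd-dimensional spheres the problem is decidable \cite{Vokrinek}, and this is the origin of our parity distinction. The idea of deducing noncomputable geometric bounds from undecidability is due to Nabutovsky \cite{Nabutovsky}. Manin and Weinberger \cite{MW} apply it to immersions and embeddings.

Two features of our problem require further constructions. First, only the zero set of the equations is given, so there are no boundary values to prescribe. We force the required degrees through the shape of the feasible set. Second, the equations can be made arbitrarily small away from the feasible set at no cost in radius. A large radius therefore does not bound the complexity of the extension, and undecidability alone gives no estimate. We add a component on which the constraint gradients must record the size of the Diophantine solution.

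The even case uses the linear homotopies of Chambers, Dotterrer, Manin and Weinberger \cite{CDMW}. Lemma~\ref{lem:realize} follows their rounding method and is a simple instance of the idea behind Manin's shadowing principle \cite{Manin}.

\section{Mathematical preliminaries and optimal radii}\label{sec:prelim}

\subsection{Basic notation and assumptions}
\begin{assume}\label{as:W}
The domain $\Omega\subset\R^n$ is bounded and has smooth boundary, $\Omega_0\subset\Omega$ is compact, and $1\le p\le n$. For a fixed integer $k$, either $W=C^k(\overline\Omega)$ with $k\ge2$, or $W=H^k(\Omega)$ with $k>2+n/2$.
\end{assume}
In both cases $C^k(\overline\Omega)\hookrightarrow W\hookrightarrow C^2(\overline\Omega)$ and $\|uf\|_W\le C\|u\|_{C^k}\|f\|_W$.
\begin{itemize}
\item Positive constants $c,C$ may change from line to line. They depend only on the data in Assumption~\ref{as:W} and, in Section~\ref{sec:odd}, on choices that do not involve the parameter $a$.
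\item $\mathcal M$ is the set of nonempty compact $C^2$ submanifolds of $\R^n$ without boundary that have codimension $p$ and lie in $\Omega_0$. They need not be connected.
\item We put $m=p-1$ and identify $\R^p_*=\R^p\setminus\{0\}$ with $S^m$ up to homotopy. The class of the identity of $S^m$ is $\iota$, and $[\cdot,\cdot]$ is the Whitehead product.
\item Products of matrix-valued or vector-valued maps are taken pointwise.
\end{itemize}

\subsection{Formulations and their radii}
A formulation $P=(h;g)\in\mathcal C_{p,q}$ is given by $h\in W^p$ and $g\in W^q$, up to permutations within each type. Its feasible set is $K(P)=\{x\in\Omega: h(x)=0,\ g(x)\le0\}$. We write $\|P\|$ for the Euclidean norm of the list of $W$-norms of its constraints. The distance $d_{p,q}(P,Q)$ is the least value of $\|P-Q\|$ over all labelings. The radius of \cite[Definition 5.1]{Hatano} is
\[
r(P,x)=\inf\{d_{p,q}(P,Q): x\in K(Q),\ \text{LICQ fails for $Q$ at $x$}\}.
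\]

\begin{dfn}
The optimal LICQ radius of $M\in\mathcal M$ in $\mathcal C_{p,q}$ is
\[
\rho_q(M)=\sup\Bigl\{\inf_{x\in M}\frac{r(P,x)}{\|P\|}: P\in\mathcal C_{p,q},\ K(P)=M\Bigr\}.
\]
For $0<\rho\le1$, with the convention $\inf\varnothing=+\infty$, we set
\[
\Lambda(\rho)=\inf\{\rho_0(M): M\in\mathcal M,\ \rho_1(M)\ge\rho,\ \rho_0(M)>0\}.
\]
\end{dfn}
The zero formulation fails LICQ everywhere, so $\rho_q(M)\le1$.

\subsection{Results from topology and logic}
We use elementary obstruction theory \cite{Whitehead} and the following facts.
\begin{enumerate}
\item[(F1)] (Serre \cite{Serre}.) Let $j$ be odd. Then $\pi_i(S^j)$ is finite for $i>j$. Moreover, there is an integer $b=b(j,n)\ge1$ such that, for every finite complex $X$ of dimension at most $n$, each class in $bH^j(X;\Z)$ is the pullback of the fundamental class by a map $X\to S^j$. Independence of $X$ follows by applying Serre's theorem to a finite skeleton of $K(\Z,j)$.

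\item[(F2)] (Hopf, Cartan--Serre; see \cite{FOT}.) The real cohomology of a compact connected Lie group $G$ is an exterior algebra on primitive generators of odd degree. A primitive class $\omega$ satisfies $(AB)^*\omega=A^*\omega+B^*\omega$ for maps $A,B$ into $G$. Evaluation of the generators of degree $j$ maps $\pi_j(G)$ onto a full lattice, with finite kernel. In particular, $\pi_j(G)$ is finite for even $j$.

For $G=SO(2l)$, one can take generators $\omega_1,\dots,\omega_{l-1},e$. Here $\deg\omega_i=4i-1$, and the $\omega_i$ restrict to generators for the stabilizer $SO(2l-1)$ of the first basis vector $e_1$. The class $e$ is the pullback of the fundamental class of $S^{2l-1}$ by $A\mapsto Ae_1$.

\item[(F3)] (\cite{Whitehead,Gromov}.) For even $m\ge2$, the class $[\iota,\iota]\in\pi_{2m-1}(S^m)$ has Hopf invariant $\pm2$, and hence infinite order. The Hopf invariant of an $L$-Lipschitz map $S^{2m-1}\to S^m$ has absolute value at most $CL^{2m}$.

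\item[(F4)] (\cite[Theorem B]{CDMW}.) For $L\ge1$, two homotopic $L$-Lipschitz maps from a fixed finite complex to a fixed compact simply connected Lie group are joined by a $CL$-Lipschitz homotopy.

It follows that a null-homotopic $L$-Lipschitz map from the boundary of a standard $j$-simplex to $SO(p)$ has a $CL$-Lipschitz extension to the simplex. For $j=1$, use a geodesic. For $j\ge2$, lift the map to $\operatorname{Spin}(p)$, or to $\R$ if $p=2$.

\item[(F5)] (Davis--Putnam--Robinson--Matiyasevich \cite{Matiyasevich}.) For every recursively enumerable set $S\subset\Z$ there is an integer polynomial $D$ such that $a\in S$ if and only if $D(a,\cdot)$ has an integer zero.
\end{enumerate}

\section{Basic properties of optimal radii}\label{sec:basic}

\subsection{Margins and tubular neighborhoods}
\begin{lem}\label{lem:margin}
Let $P=(h;g)\in\mathcal C_{p,q}$ satisfy $K(P)=M\in\mathcal M$, and put
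\[
\mu(P)=\min_{x\in M}\min\{\smin(Dh(x)),-g_1(x),\dots,-g_q(x)\}.
\]
Then $c\mu(P)\le\inf_{x\in M}r(P,x)\le C\mu(P)$. Moreover, LICQ holds on all of $M$ if and only if $\mu(P)>0$.
\end{lem}
\begin{proof}
A perturbation of norm less than $c\mu(P)$ leaves all inequalities inactive on $M$ and preserves the rank of $Dh$ there. This gives the lower bound.

For $x\in M$, choose a matrix $E$ of norm $\smin(Dh(x))$ such that $Dh(x)-E$ has rank less than $p$. Subtracting $E(\cdot-x)$ from $h$ keeps $x$ feasible and destroys LICQ at cost at most $C\smin(Dh(x))$.

If $Dh$ has full rank on $M$, its rows span the normal spaces of $M$. At a maximizer $x$ of $g_i|_M$, the gradient of $g_i$ is normal to $M$. Replacing $g_i$ by $g_i-g_i(x)$ therefore destroys LICQ at $x$, at cost at most $C|g_i(x)|$. This proves the upper bound. If $\mu(P)=0$, one of these perturbations is zero, so LICQ already fails for $P$.
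\end{proof}

Thus $\rho_q(M)>0$ exactly when $M$ has an LICQ formulation in $\mathcal C_{p,q}$, and the inequalities of such a formulation are never active.

\begin{lem}\label{lem:tube}
Suppose that $\rho_q(M)\ge\rho>0$. There are $h\in W^p$ with $\|h\|\le1$ and a number $\eta=c\rho$ such that the tubes $T_j=\{x:\dist(x,M)<j\eta\}$, $1\le j\le6$, have the following properties.
\begin{enumerate}
\item $h=0$ and $\smin(Dh)\ge c\rho$ on $M$.
\item $6\eta$ is less than both the reach of $M$ and $\frac12\dist(\Omega_0,\partial\Omega)$. In particular, the nearest-point map $\pi:T_6\to M$ is a tubular retraction.
\item $|h(x)|\ge c\rho\dist(x,M)$ on $T_6$.
\end{enumerate}
\end{lem}
\begin{proof}
Take the equalities of a formulation of norm one whose radius is at least $\rho/2$ on $M$. Lemma~\ref{lem:margin} gives (1). For $x,x'\in M$ with $|x-x'|<\dist(\Omega_0,\partial\Omega)$, Taylor's formula gives $|Dh(x)(x'-x)|\le C|x'-x|^2$. Hence
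\[
\dist(x'-x,\ker Dh(x))\le C\rho^{-1}|x'-x|^2.
\]
For all other pairs this inequality is trivial. By Federer's criterion \cite[Theorem 4.18]{Federer}, the reach of $M$ is at least $c\rho$, which gives (2). Taylor's formula at $\pi(x)$ gives (3) when $\eta/\rho$ is a sufficiently small constant.
\end{proof}

For $1\le j\le5$, we fix smooth functions $\chi_j$ with values in $[0,1]$, equal to one on $T_j$ and compactly supported in $T_{j+1}$, such that $|D^i\chi_j|\le C\rho^{-i}$ for $i\le k$.

\begin{prop}\label{prop:merge}
For all $M\in\mathcal M$ and $q\ge0$, we have $\rho_1(M)\ge c\,\rho_q(M)^k$.
\end{prop}
\begin{proof}
Assume $\rho=\rho_q(M)>0$, and take $h$ from Lemma~\ref{lem:tube}. The formulation $P=(h;\rho^k(1-2\chi_1))$ satisfies $K(P)=M$, $\|P\|\le C$ and $\mu(P)\ge c\rho^k$.
\end{proof}

\subsection{Extension of local equations}
\begin{lem}\label{lem:glue}
Let $U\subset\Omega$ be an open neighborhood of $M\in\mathcal M$, and let $\chi\in C_c^\infty(U;[0,1])$ equal one near $M$. Let $f:U\to\R^p$ be a $C^1$ map with zero set $M$, such that $\chi f\in W^p$ and $\smin(Df)\ge\sigma>0$ on $M$. Suppose that $f|_{U\setminus M}$ is homotopic in $\R^p_*$ to the restriction of a continuous map $\phi:\Omega\setminus M\to\R^p_*$. Then
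\[
\rho_0(M)\ge c\,\sigma/\|\chi f\|.
\]
\end{lem}
\begin{proof}
Let $f_t$ be a homotopy from $\phi$ to $f$. Let $\theta:U\to[0,1]$ be continuous, compactly supported, and equal to one on $\operatorname{supp}\chi$. Replacing $\phi(x)$ by $f_{\theta(x)}(x)$ on $U\setminus M$, we may assume that $\phi=f$ on $\operatorname{supp}\chi\setminus M$.

Choose a smooth map $\hat\phi$ on $\Omega\setminus M$ with $\langle\hat\phi,\phi\rangle>0$. Let $(\vartheta_i)$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. If $\varepsilon_i>0$ are small enough, the series
\[
f'=\sum_i\varepsilon_i\vartheta_i(1-\chi)\hat\phi
\]
converges in $C^k(\R^n)$ and satisfies $\|f'\|\le\|\chi f\|$. The map $\chi f+f'$ equals $f$ near $M$ and has positive inner product with $\phi$ on $\Omega\setminus M$. Its zero set in $\Omega$ is therefore $M$, and Lemma~\ref{lem:margin} applies.
\end{proof}

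\begin{dfn}
In the setting of Lemma~\ref{lem:tube}, a continuous map $A:M\to O(p)$ is admissible for $h$ if $(A\circ\pi)h:T_6\setminus M\to\R^p_*$ is homotopic to the restriction of a continuous map $\Omega\setminus M\to\R^p_*$.
\end{dfn}
Admissibility depends only on the homotopy class of $A$.

\begin{lem}\label{lem:admissible}
If $\rho_0(M)>0$, then an admissible map exists.
\end{lem}
\begin{proof}
Let $h'$ be an LICQ formulation of $M$ in $\mathcal C_{p,0}$. Along $M$ we have $Dh'=A\,Dh$ for a continuous map $A:M\to GL_p(\R)$. Then $h'-(A\circ\pi)h=o(\dist(\cdot,M))$, so the two maps are homotopic through a straight segment on a thin punctured tube. The set $T_6\setminus M$ deforms radially into that tube. Finally, $GL_p(\R)$ deformation retracts onto $O(p)$.
\end{proof}

\begin{prop}\label{prop:positive}
For every $\rho\in(0,1]$, we have $\Lambda(\rho)>0$.
\end{prop}
\begin{proof}
Suppose that $\rho_1(M_j)\ge\rho$ and $0<\rho_0(M_j)\to0$. Take maps $h_j$ from Lemma~\ref{lem:tube}, with a common $\eta$. Passing to a subsequence, we may assume that $h_j$ converges uniformly and that $M_j$ converges in the Hausdorff distance. Fix a large $i$, and form the tubes around $M_i$. By Lemma~\ref{lem:tube}(3), for all $j\ge i$,
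\[
h_j^{-1}(0)\cap T_5=M_j\subset T_1,\qquad \langle h_j,h_i\rangle>0\ \text{ on }T_6\setminus T_1.
\]
Lemma~\ref{lem:admissible}, smoothing, and the first step in the proof of Lemma~\ref{lem:glue} give a smooth map $A:T_6\to O(p)$ and a continuous map $\phi:\Omega\setminus M_i\to\R^p_*$ that equals $Ah_i$ on $T_5\setminus M_i$. The map $\chi_3Ah_j+(1-\chi_3)\phi$ vanishes exactly on $M_j$ and equals $Ah_j$ on $T_3$. Lemma~\ref{lem:glue}, with $U=T_3$ and $\chi=\chi_2$, now bounds $\rho_0(M_j)$ from below independently of $j$. This is a contradiction.
\end{proof}

\section{Optimal radii for an odd number of equalities}\label{sec:odd}

In this section $p\ge3$ is odd, so that $m=p-1$ is even, and $n\ge4m+1=4p-3$. Fix integer quadratic forms
\[
F_j(z)=\sum_{0\le\alpha\le\beta\le N}c^j_{\alpha\beta}z_\alpha z_\beta,\qquad j=1,\dots,J,
\]
with $N\ge1$. For an integer $a\ge1$, let
\[
H(a)=\min\{|z|: z\in\Z^{N+1},\ F_1(z)=\dots=F_J(z)=0,\ |z_0|=1,\ |z_1|=a\},
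\]
where $H(a)=\infty$ if there is no such $z$. Note that $H(a)\ge a$.

The domain will impose the equations $F_j(z)=0$. The feasible set will have three components. Two of them impose $|z_0|=1$ and $|z_1|=a$, and the third makes the radius depend on $|z|$.

\subsection{The domain and the feasible sets}
Take a wedge of $N+1$ spheres of dimension $m$, with classes $\iota_0,\dots,\iota_N$. For each $j$, attach a $2m$-cell along $\sum c^j_{\alpha\beta}[\iota_\alpha,\iota_\beta]$. The resulting complex is simply connected. It is homotopy equivalent to a finite simplicial complex of dimension $2m$, which embeds in $\R^n$. Let $\Omega$ be the interior of a smooth regular neighborhood of the image. In $\pi_{2m-1}(\Omega)$ we have
\begin{equation}\label{eq:relations}
\sum_{\alpha\le\beta}c^j_{\alpha\beta}[\iota_\alpha,\iota_\beta]=0,\qquad j=1,\dots,J.
\end{equation}

In the exact sequence $\pi_{2m-1}(SO(p))\to\pi_{2m-1}(S^m)\to\pi_{2m-2}(SO(m))$, the last group is finite by (F2). Hence there are an integer $\ell\ge1$ and a smooth map
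\begin{equation}\label{eq:lambda}
\lambda:S^{2m-1}\to SO(p)\quad\text{such that $\lambda e_1$ represents $\ell[\iota,\iota]$.}
\end{equation}

By general position, there are disjoint smoothly embedded spheres $\Sigma_0,\Sigma_1,\Sigma_2\subset\Omega$, of dimensions $m$, $m$ and $2m-1$, representing
\[
\iota_0,\qquad \iota_1,\qquad \ell\sum_{\alpha=0}^N[\iota_\alpha,\iota_\alpha].
\]
Each normal bundle is stably trivial and has rank greater than the dimension of its base, so it is trivial. Fix disjoint closed tubes in $\Omega$ with coordinates
\[
(s,y)\in\Sigma_i\times\{|y|\le3\},\qquad y=(v,w)\in\R^p\times\R^{n-p-\dim\Sigma_i}.
\]
The last factor has positive dimension. Sets such as $\{|y|\le1\}$ will refer to all three tubes together. We take $\Omega_0=\{|y|\le2\}$.

We need explicit maps of large degree. Fix a smooth function $\theta\ge0$ that vanishes near $0$ and satisfies $\theta(1)>0$. On $S^j\subset\mathbb C\times\R^{j-1}$, let $\psi_a(\zeta,\xi)$ be the normalization of
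\[
\bigl(\theta(|\zeta|)(\zeta/|\zeta|)^a,\ \xi\bigr).
\]
Then $\psi_a:S^j\to S^j$ is smooth and has degree $a$. Its derivatives of order $i\le k$ are bounded by $Ca^i$.

\begin{dfn}
Let $\psi:\Sigma_0\cup\Sigma_1\cup\Sigma_2\to S^m$ be the identity on $\Sigma_0$, the map $\psi_a$ on $\Sigma_1$, and the constant $e_1$ on $\Sigma_2$. On the tubes, define
\begin{equation}\label{eq:fa}
f_a(s,y)=v-\langle v,\psi(s)\rangle\psi(s)+(|y|^2-1)\psi(s).
\end{equation}
Its zero set is
\[
M_a=\{(s,y): |y|=1,\ v\in\R\psi(s)\}.
\]
\end{dfn}
Each component of $M_a$ is a product of two spheres, and only the component around $\Sigma_1$ depends on $a$.

At a point of $M_a$, the derivative $D_yf_a$ sends $(\xi,0)$ to $\xi$ for every $\xi\perp\psi(s)$. It sends the unit vector $y$, which is orthogonal to these directions, to $2\psi(s)$. Since the tube coordinates are fixed, it follows that
\begin{equation}\label{eq:fabounds}
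\smin(Df_a)\ge c\ \text{ on }M_a,\qquad \|f_a\|_{C^k}\le Ca^k.
\end{equation}
In particular, $M_a\in\mathcal M$. Fix a smooth cutoff $\chi$ that equals one on $\{|y|\le3/2\}$ and is compactly supported in $\{|y|<2\}$.

\subsection{Radius estimates}
\begin{prop}\label{prop:necessary}
Let $h\in W^p$ have norm one and zero set $M_a$, and suppose that $\smin(Dh)\ge\sigma>0$ on $M_a$. Then $H(a)\le C\sigma^{-m}$.
\end{prop}
\begin{proof}
The spheres $\Sigma_i$ have codimension at least $2m+2$. By general position, the inclusion of $\Omega'=\Omega\setminus\{|y|\le1\}$ into $\Omega$ induces isomorphisms on homotopy groups up to degree $2m$. Thus $h:\Omega'\to\R^p_*$ induces homomorphisms $h_*$ on $\pi_m(\Omega)$ and $\pi_{2m-1}(\Omega)$ that respect Whitehead products. Write $h_*\iota_\alpha=z_\alpha\iota$. By \eqref{eq:relations} and bilinearity, $F_j(z)[\iota,\iota]=0$. Hence (F3) gives
\[
F_j(z)=0,\qquad j=1,\dots,J.
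\]

In each tube choose a unit vector $w_0$ in the last factor. The points $(s,0,w_0)$ lie in $M_a$. Define
\[
V_i(s)=\frac{\partial}{\partial t}\Big|_{t=1}h(s,0,tw_0),\qquad s\in\Sigma_i.
\]
Along $M_a$ we have $Dh=A\,Df_a$ with $A$ continuous and invertible. By \eqref{eq:fa},
\[
V_i(s)=2A(s,0,w_0)\psi(s)\ne0.
\]
The maps $h(s,0,tw_0)/(t-1)$, $1<t\le2$, therefore give a homotopy in $\R^p_*$ from $V_i$ to the restriction of $h$ to a parallel copy of $\Sigma_i$ in $\Omega'$. Thus $V_i$ represents $h_*[\Sigma_i]$.

Let $i\in\{0,1\}$. The K\"unneth formula for the action of $GL_p(\R)$ on $\R^p_*$ gives
\[
\deg(A\psi)=\deg(Ae_1)+\operatorname{sign}(\det A)\deg\psi.
\]
Rotating $e_1$ to $-e_1$ shows that $Ae_1$ is homotopic to $-Ae_1$. Since $m$ is even, the antipodal map has degree $-1$, and so $\deg(Ae_1)=0$. We conclude that $|z_0|=1$ and $|z_1|=a$. In particular, $H(a)\le|z|$.

Finally, $V_2$ represents $\ell|z|^2[\iota,\iota]$, whose Hopf invariant is $\pm2\ell|z|^2$. The component of $M_a$ around $\Sigma_2$ does not depend on $a$, and $\partial/\partial t$ is nowhere tangent to it. Hence $|V_2|\ge c\sigma$. Moreover, $|DV_2|\le C$ because $W\hookrightarrow C^2$. Thus $V_2/|V_2|$ is $C\sigma^{-1}$-Lipschitz, and (F3) gives $|z|^2\le C\sigma^{-2m}$.
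\end{proof}

\begin{thm}[Diophantine estimate for the optimal radius]\label{thm:universal}
For every $a\ge1$,
\[
\rho_1(M_a)\ge c\,a^{-k}
\qquad\text{and}\qquad
c\,H(a)^{-2k}\le\rho_0(M_a)\le C\,H(a)^{-1/(p-1)}.
\]
In particular, $M_a$ has an LICQ formulation in $\mathcal C_{p,0}$ if and only if $H(a)<\infty$.
\end{thm}
\begin{proof}
Fix a smooth function $g$ on $\overline\Omega$ that equals $-1$ on $\{|y|\le1\}$ and is positive outside $\{|y|<3/2\}$. The formulation $(\chi f_a;g)$ has feasible set $M_a$. Lemma~\ref{lem:margin} and \eqref{eq:fabounds} give the bound on $\rho_1(M_a)$. The upper bound on $\rho_0(M_a)$ follows from Lemma~\ref{lem:margin} and Proposition~\ref{prop:necessary}.

For the lower bound, assume that $H(a)<\infty$ and let $z$ attain the minimum. Map the wedge of spheres to $S^m$ with degrees $z_0,\dots,z_N$. The attaching map of the $j$th cell is sent to $F_j(z)[\iota,\iota]=0$. The map therefore extends over all cells and gives $\phi:\Omega\to S^m$. Define $A:\Sigma_0\cup\Sigma_1\cup\Sigma_2\to O(p)$ by
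\[
A=\operatorname{sign}(z_i)I\ \text{ on }\Sigma_i\quad(i=0,1),
\qquad A=\lambda\circ\psi_{|z|^2}\ \text{ on }\Sigma_2.
\]
On $\Sigma_0$ and $\Sigma_1$, the maps $\phi$ and $A\psi$ have equal degrees. On $\Sigma_2$, both represent $\ell|z|^2[\iota,\iota]$, by \eqref{eq:lambda}. By homotopy extension, we may assume that $\phi(s,y)=A(s)\psi(s)$ on the closed tubes.

Since $\langle Af_a,A\psi\rangle=|y|^2-1$, linear interpolation between $Af_a$ and $\phi$ over $\{2\le|y|\le3\}$ creates no zeros. We obtain a continuous map $\Omega\setminus M_a\to\R^p_*$ that equals $Af_a$ where $|y|<2$. Apply Lemma~\ref{lem:glue} to $f=Af_a$. On $M_a$ we have $\smin(Df)=\smin(Df_a)\ge c$, while
\[
\|\chi f\|\le C(a^k+|z|^{2k})\le CH(a)^{2k}.\qedhere
\]
\end{proof}

\subsection{Noncomputability}
\begin{thm}[Odd number of equalities]\label{thm:odd}
Let $p\ge3$ be odd and $n\ge4p-3$. There are a smooth bounded domain $\Omega\subset\R^n$ and a compact set $\Omega_0\subset\Omega$ such that the following hold for every $W$ in Assumption~\ref{as:W}.
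\begin{enumerate}
\item For every computable function $\Gamma$ from the positive integers to themselves, $0<\Lambda(1/j)<1/\Gamma(j)$ for infinitely many $j$.
\item There is no algorithm that, given rational polynomials forming an LICQ formulation $P\in\mathcal C_{p,1}$ with $K(P)\in\mathcal M$, decides whether $K(P)$ has an LICQ formulation in $\mathcal C_{p,0}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $S=-S\subset\Z$ be recursively enumerable and not recursive, and take $D$ from (F5). Introduce variables for the intermediate products in $D$, so that $D=0$ becomes a system of degree at most two. Call the parameter $z_1$, and homogenize each equation to degree two with a new variable $z_0$. For the resulting forms and $a\ge1$, we have $H(a)<\infty$ exactly when $a\in S$. Apply the preceding construction to these forms.

(1) Positivity is Proposition~\ref{prop:positive}. Suppose that $\Lambda(1/j)\ge1/\Gamma(j)$ for all large $j$. Choose an integer $b$ such that $\rho_1(M_a)\ge1/(ba^k)$ for all $a$. By Theorem~\ref{thm:universal}, every large $a\in S$ satisfies
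\[
H(a)\le\bigl(C\,\Gamma(ba^k)\bigr)^{p-1}.
\]
Membership in $S$ can then be decided by a finite search, a contradiction.

(2) It suffices to compute from $a$ a polynomial formulation of a manifold isotopic to $M_a$. By a $C^1$-small change, arrange that on each tube $y$ is a rational polynomial map and $s$ is the normalization of one. Choose the function $\theta$ in the definition of $\psi_a$ to be computable, together with its derivative. Then $f_a$ and $Df_a$ are computable uniformly in $a$. For any fixed $\varepsilon>0$, we can therefore find by enumeration a rational polynomial map $\tilde f_a$ within $\varepsilon$ of $f_a$ in $C^1(\{|y|\le2\})$.

On each tube the maps $f_a(s,\cdot)$ are rotated copies of a single map. Hence $\varepsilon$ can be chosen, independently of $a$, so that on $\{|y|\le2\}$ every map on the segment from $f_a$ to $\tilde f_a$ has only regular zeros, all lying in $\{|y|<3/2\}$. Fix a rational polynomial $g$ that is negative on $\{|y|\le3/2\}$ and positive on $\Omega\setminus\{|y|<2\}$. Then $P_a=(\tilde f_a;g)$ is an LICQ formulation.

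By isotopy extension, a compactly supported smooth diffeomorphism of $\Omega$ takes $M_a$ to $K(P_a)$. Such diffeomorphisms preserve $W$ and LICQ. Thus $K(P_a)$ has an LICQ formulation in $\mathcal C_{p,0}$ exactly when $a\in S$.
\end{proof}

The topology of $\Omega$ can also be supplied by a constraint that is already in the model. This gives a statement about the augmentation maps of \cite{Hatano} on a ball.

\begin{cor}\label{cor:augment}
Take as the domain an open ball containing $\overline\Omega$. There is a fixed LICQ formulation $P_0\in\mathcal C_{0,1}$ with the following property. Among the formulations $P$ with $K(P)=M_a$ obtained from $P_0$ by adding $p$ equalities, the supremum of $\inf_{x\in M_a}r(P,x)/\|P\|$ lies between $cH(a)^{-2k}$ and $CH(a)^{-1/(p-1)}$.
\end{cor}
\begin{proof}
Remove from $\Omega$ a thin boundary collar disjoint from the tubes, and call the resulting domain $\Omega_1$. Let $P_0$ consist of one smooth regular inequality defining $\overline{\Omega_1}$. The proof of Proposition~\ref{prop:necessary} applies on $\Omega_1$ and gives the upper bound. The equations constructed in Theorem~\ref{thm:universal} extend by zero to the ball and have no zeros in $\overline{\Omega_1}\setminus M_a$. Scaled to norm one, they give the lower bound.
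\end{proof}

\section{Optimal radii for an even number of equalities}\label{sec:even}

For even $p$, we show that any admissible map can be replaced by one with a controlled Lipschitz constant. The first lemma reduces this to bounding cohomology classes. Throughout, $G=SO(p)$, and the generators in (F2) are represented by fixed smooth forms.

\begin{lem}\label{lem:realize}
Let $X$ be a finite simplicial complex of dimension at most $n$, with standard simplices, and let $f:X\to G$ be continuous. Suppose that for every generator $\omega$ in \textup{(F2)}, the class $f^*\omega$ is represented by a real simplicial cocycle with values bounded by $B\ge1$. Then $f$ is homotopic to a map that is $CB^C$-Lipschitz on each simplex, where $C$ depends only on $n$ and $p$.
\end{lem}
\begin{proof}
We use induction on skeleta. Suppose that $f$ is $L$-Lipschitz on the simplices of dimension $j-1$, where $j\ge1$ and $L\ge1$. For each $j$-simplex $\sigma$, (F4) gives a $CL$-Lipschitz map $t_\sigma:\sigma\to G$ that equals $f$ on $\partial\sigma$. Let $\Delta(\sigma)\in\pi_j(G)$ be the difference class of $f|_\sigma$ and $t_\sigma$.

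Write $\omega$ for the vector of generators of degree $j$, and $I$ for its evaluation on $\pi_j(G)$. The cochain
\[
\sigma\longmapsto\int_\sigma t_\sigma^*\omega+I(\Delta(\sigma))
\]
represents $f^*\omega$. It therefore equals $u+\delta v$ for real cochains $u,v$ with $\|u\|_\infty\le B$. Since the image of $I$ is a full lattice, there is $v'\in C^{j-1}(X;\pi_j(G))$ with $\|v-I(v')\|_\infty\le C$. By obstruction theory, $f$ is homotopic to a map with the same restriction to the $(j-1)$-skeleton and with difference cochain $\Delta'=\Delta-\delta v'$. For every $\sigma$,
\[
|I(\Delta'(\sigma))|\le C(B+L^j).
\]

The kernel of $I$ is finite, so $\Delta'(\sigma)$ has word length at most $C(B+L^j)$ in a fixed finite generating set. A pointwise product of smooth representatives of these generators gives a $C(B+L^j)$-Lipschitz map $w_\sigma:(\sigma,\partial\sigma)\to(G,1)$ in this class. By homotopy extension, we may arrange that $f|_\sigma=t_\sigma w_\sigma$ for all $\sigma$. This replaces $L$ by $C(B+L^j)$, and there are at most $n$ steps.
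\end{proof}

\begin{thm}[Even number of equalities]\label{thm:even}
Under Assumption~\ref{as:W}, for all $\rho\in(0,1]$,
\[
\Lambda(\rho)\ge
\begin{cases}
c\rho^{C},& p\in\{1,2\},\\
\exp(-C\rho^{-n}),& p\ge4\text{ even}.
\end{cases}
\]
\end{thm}
\begin{proof}
Let $\rho_1(M)\ge\rho$ and $\rho_0(M)>0$. Take $h$ and the tubes from Lemma~\ref{lem:tube}, and an admissible map from Lemma~\ref{lem:admissible}. There is a locally constant map $E:T_6\to O(p)$, equal to the identity or a reflection on each component, such that some $A:M\to G$ is admissible for $Eh$. Below, admissibility refers to $Eh$. Let $\phi:\Omega\setminus M\to\R^p_*$ be the corresponding global map.

Subdivide a cubical grid of mesh $\eta/(2\sqrt n)$ into simplices in the standard way. Let $X$ be the union of the closed simplices that meet $T_3$. Then $T_3\subset X\subset T_4$, and the number of simplices of $X$ is $N_X\le C\rho^{-n}$.

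If $p=1$, then $G$ is trivial and we pass directly to Step 3. Otherwise write $p=2l$, so that $m$ is odd.

\smallskip
\emph{Step 1: the class $e$.}
Let $\nu$ be the closed form on $\R^p_*$ obtained from the normalized volume form of $S^m$ by radial projection. Choose a smooth map $\hat h$ on $T_6\setminus M$ with $|\hat h-Eh|\le|h|/2$ and $|D\hat h|\le C$, and put $\alpha=\hat h^*\nu$. Let $\zeta$ be a closed form on $T_6$ representing $(A\circ\pi)^*e$.

By admissibility and the K\"unneth formula, the class $\phi^*[\nu]$ restricts to $[\alpha+\zeta]$ on $T_6\setminus M$. Cutting off a primitive of the difference with $\chi_5$, we obtain a representative $u$ of this class on $\Omega\setminus M$ that equals $\alpha+\zeta$ on $T_5\setminus M$. The form
\[
\beta=u-\chi_4\alpha
\]
extends smoothly to $\Omega$ and equals $\zeta$ on $T_4$. Its differential $\mathrm d\beta=-\mathrm d\chi_4\wedge\alpha$ has compact support in $T_5\setminus T_4$, where $|h|\ge c\rho^2$. Hence $|\mathrm d\beta|\le C\rho^{-2m-1}$.

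Extend $\mathrm d\beta$ by zero to $\R^n$. The radial formula in the Poincar\'e lemma gives a primitive $\beta_0$ with $|\beta_0|\le C\rho^{-2m-1}$ on $\Omega$. The form $\gamma=\beta-\beta_0$ is closed on $\Omega$, and
\[
\zeta=\beta_0+\gamma\quad\text{on }T_4.
\]

By (F2), some map $S^m\to G$ pulls $e$ back to a nonzero class. Compose it with the maps $\Omega\to S^m$ provided by (F1), which applies because $\Omega$ is homotopy equivalent to a finite complex of dimension at most $n$. This shows that the classes $Y^*e$, for maps $Y:\Omega\to G$, include a full lattice in $H^m(\Omega;\R)$. Choose $Y$ so that $Y^*e+[\gamma]$ lies in a fixed fundamental parallelepiped of that lattice. This class is represented by a combination of fixed closed forms with bounded coefficients, and hence by a form bounded by $C$ on $T_4$.

The map $Y|_M\,A$ is admissible, with global map $Y\phi$. Replace $A$ by it, and put $f=A\circ\pi|_X$. By primitivity and integration over simplices, $f^*e$ is now represented by a cocycle bounded by $C\rho^{-2m-1}$.

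\smallskip
\emph{Step 2: the classes $\omega_i$.}
This step is empty when $p=2$. For $1\le i<l$, choose a map $\lambda_i:S^{4i-1}\to SO(p-1)$ with $\lambda_i^*\omega_i\ne0$. It pulls all other generators back to zero.

Regard $\lambda_i$ as a family of self-maps of $S^m$ that fix $e_1$. The homotopy classes of such families, based at the identity, form the group $\pi_{4i-1+m}(S^m)$. This group is finite by (F1), because $m$ is odd. After replacing $\lambda_i$ by a multiple, the family is therefore homotopic to the constant family $\mathrm{id}$. It follows that, for any $\kappa:X\to S^{4i-1}$, replacing $f$ by $(\lambda_i\circ\kappa)f$ preserves the admissibility of $f|_M$.

By (F1) and primitivity, these replacements can change $f^*\omega_i$ by a fixed nonzero multiple of any integral class. They leave the pullbacks of the other generators unchanged.

Each row of a coboundary matrix of $X$ has at most $n+2$ nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the space of real cocycles has a basis of integer cocycles with entries bounded by $(n+2)^{N_X/2}$. Rounding coefficients in this basis shows that every real cocycle is within $N_X(n+2)^{N_X/2}$ of an integer cocycle. We can thus arrange that each $f^*\omega_i$ is represented by a cocycle bounded by $\exp(C\rho^{-n})$.

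\smallskip
\emph{Step 3: the new equations.}
Apply Lemma~\ref{lem:realize} and rescale the simplices; for $p=1$, take $f=1$. We obtain a map $f:X\to G$ with $f|_M$ admissible that is $L$-Lipschitz on each simplex. Here $L\ge1/\eta$, and
\[
L\le C\rho^{-C}\quad(p\le2),\qquad L\le\exp(C\rho^{-n})\quad(p\ge4).
\]
Every ball of radius $\eta$ centered in $T_2$ lies in $X$, so $f$ is $L$-Lipschitz on it. Convolution at scale $1/(2L)$ gives a smooth matrix-valued map $\tilde A$ on $T_2$ with
\[
\|\tilde A-f\|_{\mathrm{op}}\le\tfrac12,\qquad \|\tilde A\|_{C^k}\le CL^k.
\]
On $T_2$, the maps $\tilde A$, $f$ and $f|_M\circ\pi$ are homotopic in $GL_p(\R)$. Lemma~\ref{lem:glue} therefore applies to $\tilde AEh$, with $U=T_2$ and $\chi=\chi_1$. The Jacobian of this map has least singular value at least $c\rho$ on $M$, and $\|\chi_1\tilde AEh\|\le CL^k$. Hence $\rho_0(M)\ge c\rho L^{-k}$, which proves both bounds.
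\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} J.~Bochnak and W.~Kucharz, \emph{Complete intersections in differential topology and algebraic geometry}, Boll. Un. Mat. Ital. B (7) 10 (1996).

\bibitem{BCL} P.~B\"urgisser, F.~Cucker and P.~Lairez, \emph{Computing the homology of basic semialgebraic sets in weak exponential time}, J. ACM 66 (2018), Article 5.

\bibitem{CKMVW} M.~\v Cadek, M.~Kr\v c\'al, J.~Matou\v sek, L.~Vok\v r\'inek and U.~Wagner, \emph{Extendability of continuous maps is undecidable}, Discrete Comput. Geom. 51 (2014), 24--66.

\bibitem{CDMW} G.~R. Chambers, D.~Dotterrer, F.~Manin and S.~Weinberger, \emph{Quantitative null-cobordism}, J. Amer. Math. Soc. 31 (2018), 1165--1203.

\bibitem{Federer} H.~Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc. 93 (1959), 418--491.

\bibitem{FOT} Y.~F\'elix, J.~Oprea and D.~Tanr\'e, \emph{Algebraic Models in Geometry}, Oxford University Press, 2008.

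\bibitem{Forstneric} F.~Forstneri\v c, \emph{On complete intersections}, Ann. Inst. Fourier 51 (2001), 497--512.

\bibitem{Gromov} M.~Gromov, \emph{Homotopical effects of dilatation}, J. Differential Geom. 13 (1978), 303--310.

\bibitem{Hatano} K.~Hatano, \emph{Distances on finite constraint systems and LICQ radii in nonlinear programming}, arXiv:2610.09991, 2026.

\bibitem{LT} C.~La Valle and J.~Tonelli-Cueto, \emph{Some lower bounds on the reach of an algebraic variety}, arXiv:2402.15649.

\bibitem{LS} A.~Lerario and M.~Stecconi, \emph{What is the degree of a smooth hypersurface?}, arXiv:2010.14553.

\bibitem{Manin} F.~Manin, \emph{Plato's cave and differential forms}, Geom. Topol. 23 (2019), 3141--3202.

\bibitem{MW} F.~Manin and S.~Weinberger, \emph{Algorithmic aspects of immersibility and embeddability}, arXiv:1812.09413.

\bibitem{Matiyasevich} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

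\bibitem{Nabutovsky} A.~Nabutovsky, \emph{Non-recursive functions, knots ``with thick ropes'', and self-clenching ``thick'' hyperspheres}, Comm. Pure Appl. Math. 48 (1995), 381--428.

\bibitem{Serre} J.-P. Serre, \emph{Groupes d'homotopie et classes de groupes ab\'eliens}, Ann. of Math. 58 (1953), 258--294.

\bibitem{Vokrinek} L.~Vok\v r\'inek, \emph{Decidability of the extension problem for maps into odd-dimensional spheres}, Discrete Comput. Geom. 57 (2017), 1--11.

\bibitem{Whitehead} G.~W. Whitehead, \emph{Elements of Homotopy Theory}, Springer, 1978.

\end{thebibliography}
\end{document}
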